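\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\SUT}{\mathrm{SU}(2)}
\newcommand{\SOT}{\mathrm{SO}(3)}
\newcommand{\Tr}{^{\top}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{0}}
\newcommand{\avec}{\mathbf{a}}
\newcommand{\bvec}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\n}{\mathbf{n}}
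\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\ga}{\boldsymbol{\gamma}}
\newcommand{\ta}{\boldsymbol{\tau}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\chib}{\boldsymbol{\chi}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\Acal}{\mathcal{A}}

\title{Almost Global Exponential Quadrotor Tracking on $\SUT\times\Real^3$\\ with a Transported Heading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric quadrotor controllers with a linear position loop are usually analyzed under the hypothesis that the desired attitude stays well defined along the closed-loop solution. We show that, for the usual heading rules, this hypothesis fails on a nonempty open set of initial states, from which the angular velocity escapes to infinity in finite time. We then change only the heading in the $\SUT\times\Real^3$ controller of Greiff et al., generating it by parallel transport with a yaw correction, and prove that the hypothesis holds for almost every initial state. For all positive gains and every smooth reference with bounded thrust, the control errors decay exponentially from almost every initial state. The estimate is uniform over all position and velocity errors, and over compact subsets of an open set of attitude errors of full measure. If the reference also has thrust bounded away from zero and bounded derivatives, the entire state converges to it from an open set of full measure. The same results hold for a static feedback. The thrust can be kept positive, but the model is assumed exact and no upper bounds are imposed on the inputs.
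\end{abstract}

\section{INTRODUCTION}
A small quadrotor unmanned aerial vehicle (UAV) has little computing power on board, and may still have to recover from large tracking errors. The geometric controller of Lee, Leok and McClamroch~\cite{lee} is a standard answer to this need. A linear position loop produces a desired force, a heading rule completes its direction to a desired attitude, and an attitude loop tracks the result. Greiff, Persson, Sun, \AA str\"om and Robertsson~\cite{greiff} developed this design on $\SUT\times\Real^3$, using the attitude controller in~\cite{attitude}. Their main result is uniform exponential stability (UES) for small attitude errors, bounded position errors, and gains satisfying a set of matrix inequalities. It also assumes that the desired attitude is well defined at all times. As those authors note, this is hard to guarantee, since it is a property of the unknown closed-loop solution.

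Several of these restrictions have been relaxed for related controllers. Local exponential stability for all positive gains is shown in~\cite{serry}, and regions of attraction with no bound on the position error are given in~\cite{ramp}. The recent cascade analysis in~\cite{lopez} gives exponential convergence provided that the desired attitude exists. Controllers that steer the thrust direction on the sphere~\cite{hua,gamagedara,kooijman,leomanni} separate the heading from the tilt, but a vanishing desired force still has no direction. For instance, the exponential estimates in~\cite{mirtaba} hold on the maximal interval of existence, and completeness of solutions is explicitly left aside. The established way of excluding a vanishing force is to saturate the position loop. This gives almost global~\cite{lefeber} or, with hybrid logic, global~\cite{naldi} asymptotic tracking, and exponential stability that is semi-global in the position and velocity errors~\cite{casau}.

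In this paper, we keep the linear position loop and determine when its singularities are actually reached. To our knowledge, neither the failure on an open set nor the existence of almost all solutions has been established before for this class of controllers.

\subsection{Contributions}
We strengthen \cite[Proposition 2]{greiff} in the following ways.
\begin{itemize}
\item The hypothesis on the closed-loop solution is removed. If the heading is transported along the desired thrust direction, almost every solution exists for all time, with the thrust and torque laws of~\cite{greiff} unchanged. For references with thrust bounded away from zero and bounded derivatives, the whole state converges almost globally, and we give a sharp bound on the volume of initial states that come close to the singularity (Proposition~\ref{prop:main}).
\item The gain inequalities and the position bound are removed, and the attitude domain is enlarged to any compact subset of an open set of full measure. The supremum of the attainable exponential rates is identified. This part is a cascade argument of the type used in~\cite{lopez}.
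\item The change of heading is shown to be needed. With either of the two explicit heading rules in~\cite{greiff}, or any rule that is tame in the sense of Definition~\ref{def:tame}, the angular velocity has a finite escape time on a nonempty open set of initial states, whatever the gains (Proposition~\ref{prop:escape}).
\end{itemize}
Some of the ingredients are classical. Parallel frames are due to Bishop~\cite{bishop}, and other dynamic or incremental constructions of a desired attitude appear in~\cite{invernizzi,incremental}. That a heading rule must be singular somewhere follows from the hairy ball theorem, see~\cite{watterson}. The principle that a flow with controlled volume distortion almost never meets a thin set comes from the work of Saari~\cite{saari} on collisions and of Aizenman~\cite{aizenman}. What makes it applicable here is the cancellation in Lemma~\ref{lem:volume}.

\subsection{Notation}
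Bold symbols denote vectors and matrices, $\|\cdot\|$ is the Euclidean or the induced norm, and $\e_1,\e_2,\e_3$ is the standard basis of $\Real^3$. The unit sphere is $\Sph$, and smooth means $C^\infty$. The letters $c$ and $C$ denote positive constants that may change between lines.

\subsection{Structure}
Section~\ref{sec:prelim} recalls the model and the result of~\cite{greiff}. Section~\ref{sec:control} describes the feedback, states the main result, and discusses its assumptions. Section~\ref{sec:conclusion} concludes, and the two longer proofs are in the Appendix.

\section{PRELIMINARIES}\label{sec:prelim}
\begin{definition}
For $\avec\in\Real^3$, let
\[
[\avec]^\land=\begin{bmatrix} ia_3&-a_2+ia_1\\ a_2+ia_1&-ia_3\end{bmatrix},
\qquad\text{so that}\qquad
[\avec]^\land[\bvec]^\land=-(\avec\cdot\bvec)\I+[\avec\times\bvec]^\land ,
\]
and let $[\cdot]^\lor$ be the inverse map. Each $\X\in\SUT$ equals $q_1\I+[\q]^\land$, where $\q=(q_2,q_3,q_4)\Tr$ and $q_1^2+\|\q\|^2=1$. Its rotation matrix $\R\in\SOT$ is defined by $[\R\avec]^\land=\X[\avec]^\land\X^*$, and inherits any subscript of $\X$. We let $\Gamma(\X_1,\X_2)=\frac12\operatorname{tr}(\I-\X_1^*\X_2)$.
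\end{definition}
In these coordinates,
\begin{equation}\label{eq:tilt}
\R\e_3=\big(2(q_2q_4+q_1q_3),\;2(q_3q_4-q_1q_2),\;1-2(q_2^2+q_3^2)\big)\Tr,
\qquad \|\R\e_3-\e_3\|^2=4(q_2^2+q_3^2).
\end{equation}
The UAV has mass $m>0$, inertia $\J=\J\Tr\succ\Z$, and state $\x=(\p,\vvec,\X,\om)$, governed by
\begin{equation}\label{eq:plant}
\dot\p=\vvec,\qquad m\dot\vvec=f\R\e_3-mg\e_3,\qquad
\dot\X=\X[\om/2]^\land,\qquad \J\dot\om=(\J\om)\times\om+\ta .
\end{equation}
A \emph{reference} is a smooth solution $(\x_r,f_r,\ta_r)$ of~\eqref{eq:plant} on $[0,\infty)$ with $f_r\geq0$. We write $\F_r=f_r\R_r\e_3=mg\e_3+m\ddot\p_r$.

Let $\e_p=\p-\p_r$, $\e_v=\vvec-\vvec_r$, and $\xib=(\e_p,\e_v)$. The desired force, its magnitude, and its direction in the global and body frames are
\begin{equation}\label{eq:force}
\f_d=-k_p\e_p-k_v\e_v+\F_r,\qquad \rho=\|\f_d\|,\qquad \n=\f_d/\rho,\qquad \ga=\R\Tr\n .
\end{equation}
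A \emph{desired attitude} is a smooth curve $\X_d$ in $\SUT$ with $\R_d\e_3=\n$. Its angular velocity $\Om$ in the global frame is given by $\dot\X_d=[\Om/2]^\land\X_d$, and the attitude errors are
\begin{equation}\label{eq:errors}
\X_e=\X_d^*\X,\qquad \e_X=\tfrac12[\X_e-\operatorname{tr}(\X_e)\I/2]^\lor,\qquad \e_\omega=\om-\R\Tr\Om .
\end{equation}
We collect the control errors in $\z_a=(\e_X,\e_\omega)$ and $\z=(\xib,\z_a)$. Throughout, the inputs are
\begin{equation}\label{eq:inputs}
f=\rho\,\eta(\gamma_3),\qquad
\ta=-k_X\e_X-k_\omega\e_\omega-(\J\om)\times\om+\J\tfrac{\der}{\der t}(\R\Tr\Om),
\end{equation}
where $\eta:[-1,1]\to\Real$ is any smooth function with $\eta(1)=1$. The torque is that of~\cite{greiff,attitude}, with the feedforward terms written as one derivative. The choice $\eta(s)=s$ gives the thrust $f=\f_d\cdot\R\e_3$ of~\cite{greiff}. The result to be improved is the following.

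\begin{proposition}[{\cite[Proposition 2]{greiff}}]\label{prop:old}
Let $\eta(s)=s$, and suppose that
\begin{itemize}
\item[(A1)] $\X_d$ and its first two derivatives are well defined along the solution for all $t\geq t_0$;
\item[(A2)] $\|\F_r(t)\|\leq B_f$ for all $t$;
\item[(A3)] $\|\e_p(t_0)\|<B_p$;
\item[(A4)] $\Gamma(\X_d(t_0),\X(t_0))\leq\phi<1/8$;
\item[(A5)] the gains satisfy the matrix inequalities in~\cite{greiff}, which involve $B_f$, $B_p$ and $\phi$.
\end{itemize}
Then $\z=\Z$ is UES on a bounded domain $D$, on which $k_X\Gamma(\X_d,\X)+\frac12\e_\omega\cdot\J\e_\omega\leq k_X\phi$.
\end{proposition}
Our proofs do not use this proposition.

\section{THE UAV CONTROL PROBLEM}\label{sec:control}
After posing the problem in Section~\ref{sec:problem}, we explain in Section~\ref{sec:geom} why the heading matters. Two feedback laws are constructed in Section~\ref{sec:design}, and the main result follows in Section~\ref{sec:main}.

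\subsection{Control Problem}\label{sec:problem}
A closed-loop solution is called \emph{complete} if it exists, with the feedback defined and in particular with $\f_d\neq\Z$, for all $t\geq t_0$.
\begin{problem}\label{problem}
Choose the heading in~\eqref{eq:force}--\eqref{eq:inputs} so that almost every solution is complete and converges exponentially to the reference. Assumptions may be placed on the reference, but not on the closed-loop solution.
\end{problem}

\subsection{Geometric Intuition}\label{sec:geom}
The constraint $\R_d\e_3=\n$ leaves one angle free, which is usually fixed as a function of $(t,\n)$.

\begin{definition}\label{def:tame}
A \emph{heading rule} is a smooth map $\sig(t,\n)\in\SOT$ with $\sig(t,\n)\e_3=\n$, defined for $\n\in\Sph$ outside finitely many distinct singular directions $\n_j(t)$, each smooth in $t$. Near $\n_j$, take a smooth $\Pbf(t)\in\SOT$ with $\Pbf\e_3=\n_j$, and write
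\begin{equation}\label{eq:polar}
\n=(1+r^2)^{-1/2}\,\Pbf(t)\,(r\cos\theta,\;r\sin\theta,\;1)\Tr .
\end{equation}
The rule is \emph{tame} if, for each $j$, $\sig$ extends smoothly to $r=0$ as a function of $(t,r,\theta)$.
\end{definition}

Both explicit rules in~\cite{greiff} are tame.
\begin{itemize}
\item In the projection rule, which comes from~\cite{lee}, $\sig\e_1$ is the normalized projection of a unit vector $\bvec_{r1}(t)$ onto $\n^\perp$. The singular directions are $\pm\bvec_{r1}$, and near them $\Pbf\Tr\sig\e_1=\pm(1+r^2)^{-1/2}(-\cos\theta,-\sin\theta,r)\Tr$.
\item In the tilt and yaw rule, $\sig=\R_z(\alpha)\R_y(\beta)\R_z(\psi_r(t)-\alpha)$, where $\R_y,\R_z$ are elementary rotations and $\alpha,\beta$ are the azimuth and polar angle of $\n$. The singular direction is $-\e_3$. With $\Pbf=\operatorname{diag}(1,-1,-1)$, we have $\alpha=-\theta$ and $\beta=\pi-\arctan r$.
\end{itemize}

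A curve on $\Sph$ generically misses a given point, so one might expect (A1) to hold for almost all solutions. However, $\n$ is not independent of the heading. With $\kappa=k_v/m$, differentiation of~\eqref{eq:force} gives
\begin{equation}\label{eq:fd}
\dot\f_d=\w-\kappa f\R\e_3,\qquad \dot\w=\mathbf h(t)-\frac{k_p}{m}f\R\e_3,
\end{equation}
where $\w=-k_p\e_v+\kappa\F_r+\dot\F_r$ and $\mathbf h=\frac{k_p}{m}\F_r+\kappa\dot\F_r+\ddot\F_r$. At each time, $(\p,\vvec)\mapsto(\f_d,\w)$ is an affine bijection. Since $\R\e_3=\sig\R_e\e_3$, a tilt error pushes $\n$ along a combination of the tangent fields $\sig\e_1$ and $\sig\e_2$. These have unit length and can point into a singular direction, which then attracts in finite time. Proposition~\ref{prop:escape} makes this precise.

\subsection{Controller Intuition}\label{sec:design}
To avoid singular directions, we prescribe the angular velocity of the desired frame in place of the frame itself. Let $\Q=\X_r^*\X$, and from now on let $q_1,\dots,q_4$ be the coordinates of $\Q$. For a gain $k_\psi>0$, set
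\begin{equation}\label{eq:Omega}
\Om=\n\times\dot\n+\nu\n,\qquad \nu=\omega_{r3}-2k_\psi q_4 .
\end{equation}
The first term is parallel transport along $\n$, and the second corrects the yaw. We consider two feedback laws.
\begin{itemize}
\item[(T)] \emph{Transported heading.} Apply~\eqref{eq:errors}--\eqref{eq:inputs}, where $\X_d$ solves $\dot\X_d=[\Om/2]^\land\X_d$ from an initial value with $\R_d\e_3=\n$.
\item[(S)] \emph{Static feedback.} Apply~\eqref{eq:inputs} with $\e_X=\frac14\ga\times\e_3$ and $\e_\omega=\om-\R\Tr\Om$. No desired attitude is stored.
\end{itemize}
Both $\n$ and $\R_d\e_3$ solve $\dot\avec=\Om\times\avec$, so (T) preserves the constraint $\R_d\e_3=\n$ and adds one angle to the state. The law (S) is a thrust-direction controller of the kind considered in~\cite{hua,gamagedara}. By~\eqref{eq:fd}, $\n\times\dot\n=\f_d\times\dot\f_d/\rho^2$ depends only on $(t,\p,\vvec,\X)$. Hence there is no algebraic loop in~\eqref{eq:inputs}, and both laws are smooth wherever $\f_d\neq\Z$.

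Let $\mathcal M_t$ be the closed-loop state space at time $t$. For (S), it consists of all $\x$ with $\f_d\neq\Z$, and $\vol$ denotes the product of the Lebesgue and Haar measures. For (T), it also includes the circle of admissible $\X_d$, with its uniform measure. Thus, for (T), ``almost every'' refers to the UAV state and the initial heading together.

The attitude errors evolve autonomously. Put $\y=(\X_e,\e_\omega)\in\mathcal Y=\SUT\times\Real^3$ whenever a desired attitude is used, and $\y=(\ga,\e_\omega)\in\mathcal Y=\Sph\times\Real^3$ for (S). In the first case, $\ga=\R_e\Tr\e_3$. Differentiation gives
\begin{equation}\label{eq:att}
\dot\X_e=\X_e[\e_\omega/2]^\land,\qquad \dot\ga=\ga\times\e_\omega,\qquad \J\dot\e_\omega=-k_X\e_X-k_\omega\e_\omega ,
\end{equation}
with the first equation omitted for (S). The equilibria are $\y^\pm=(\pm\I,\Z)$ and $\y^\pm=(\pm\e_3,\Z)$, respectively. Let $\Acal$ be the region of attraction of $\y^+$, and let $-\lambda_a$ be the largest real part of an eigenvalue of the linearization at $\y^+$. The next lemma is standard, compare~\cite{attitude}.

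\begin{lemma}\label{lem:att}
Let $k_X,k_\omega>0$. All solutions of~\eqref{eq:att} are bounded for $t\geq t_0$, $\lambda_a>0$, and $\Acal$ is open with null complement. On $\SUT\times\Real^3$, it contains the set where $k_X\Gamma(\I,\X_e)+\frac12\e_\omega\cdot\J\e_\omega<2k_X$. For each compact $K\subset\Acal$ and $0<\lambda<\lambda_a$, there is $C$ such that
\begin{equation}\label{eq:attbound}
\|\ga(t)-\e_3\|+\|\z_a(t)\|\leq Ce^{-\lambda(t-t_0)}\|\z_a(t_0)\|\qquad\text{if }\y(t_0)\in K .
\end{equation}
\end{lemma}
\begin{proof}
Let $V=k_X\Gamma_e+\frac12\e_\omega\cdot\J\e_\omega$, where $\Gamma_e=\Gamma(\I,\X_e)$, or $\Gamma_e=(1-\gamma_3)/4$ for (S). In both cases $\dot\Gamma_e=\e_X\cdot\e_\omega$, so $\dot V=-k_\omega\|\e_\omega\|^2$. By LaSalle's principle, every solution tends to $\y^+$ or $\y^-$, and $\{V<V(\y^-)\}\subset\Acal$.

Near $\y^\pm$, the errors $\z_a$ are local coordinates, with $\e_X$ in the range of $\Pib=\I$, or of $\Pib=\I-\e_3\e_3\Tr$ for (S). The linearizations consist of $\dot\e_X=\pm\frac14\Pib\e_\omega$ and the last equation in~\eqref{eq:att}. At $\y^+$, LaSalle's principle with $2k_X\|\e_X\|^2+\frac12\e_\omega\cdot\J\e_\omega$ gives $\lambda_a>0$, so $\Acal$ is open. The least eigenvalue of $s^2\J+sk_\omega\I-\frac14k_X\Pib$ changes sign on $s>0$, so the linearization at $\y^-$ has a positive eigenvalue. Solutions tending to $\y^-$ therefore eventually lie in a local center-stable manifold of positive codimension~\cite[Theorem III.7]{shub}. Its preimages under the flow at integer times form a null set.

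Finally, the distance to $\y^+$ decays locally at every rate below $\lambda_a$, and solutions from $K$ enter any given neighborhood of $\y^+$ in uniformly bounded time. On $K$, this distance is comparable to $\|\z_a\|$, because $\y^-\notin K$. This gives~\eqref{eq:attbound}.
\end{proof}

The remaining variables are $\ze=(\X,\rho,\w)\in\mathcal N=\SUT\times(0,\infty)\times\Real^3$, on which we use the measure $\der\mu=\rho^2\,\der\X\,\der\rho\,\der\w$. With $\uvec=\R\Tr\w$ and $\eta=\eta(\gamma_3)$, equations~\eqref{eq:fd} and~\eqref{eq:Omega} give
\begin{subequations}\label{eq:fiber}
\begin{align}
\dot\X&=\X[\om/2]^\land,\qquad \om=\e_\omega+\ga\times(\uvec/\rho-\kappa\eta\e_3)+\nu\ga,\label{eq:fiberX}\\
\dot\rho&=\ga\cdot\uvec-\kappa\rho\eta\gamma_3,\qquad
\dot\w=\mathbf h(t)-\tfrac{k_p}{m}\rho\eta\R\e_3 .\label{eq:fiberrho}
\end{align}
\end{subequations}
This vector field is unbounded as $\rho\to0$. The key observation is that its divergence is bounded.

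\begin{lemma}\label{lem:volume}
For (T) and (S), the variables $(\y,\ze)$ identify $\mathcal M_t$ diffeomorphically with $\mathcal Y\times\mathcal N$, and $\vol$ with a constant multiple of $\der\y\,\der\mu$. Fix any solution $\y(\cdot)$ of~\eqref{eq:att}, and let $\Phi_t$ be the flow of~\eqref{eq:fiber} from $t_0$ to $t\geq t_0$. With $d_0=3\kappa\max|\eta|+k_\psi$, every Borel set $E$ in the open domain of $\Phi_t$ satisfies
\begin{equation}\label{eq:liouville}
e^{-d_0(t-t_0)}\mu(E)\leq\mu(\Phi_t(E))\leq e^{d_0(t-t_0)}\mu(E).
\end{equation}
\end{lemma}
\begin{proof}
Given $(\y,\ze)$, we recover $\f_d=\rho\R\ga$, then $(\p,\vvec)$ from $(\f_d,\w)$, then $\om$ from~\eqref{eq:fiberX}, and for (T) also $\X_d=\X\X_e^*$. As for the measure, $(\p,\vvec)\mapsto(\f_d,\w)$ has a constant Jacobian, and $\om\mapsto\e_\omega$ is a translation when $(\p,\vvec,\X)$ is fixed. For fixed $\X$, we have $\der\f_d=\rho^2\der\rho\,\der\ga$. For (T), the area measure $\der\ga$ and the uniform measure on the circles $\{\X_e:\R_e\Tr\e_3=\ga\}$ together give the Haar measure $\der\X_e$.

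Let $L_i$ denote differentiation along the vector field $\X[\e_i/2]^\land$. These fields generate right translations, which preserve the Haar measure. The divergence of~\eqref{eq:fiber} with respect to $\mu$ is therefore $\sum_iL_i\omega_i+\rho^{-2}\partial_\rho(\rho^2\dot\rho)$, since $\dot\w$ does not depend on $\w$. Here $\ga$, $\eta$ and $\e_\omega$ are functions of time only. From $L_i\uvec=-\e_i\times\uvec$ and $\ga\times(\e_i\times\uvec)=(\ga\cdot\uvec)\e_i-\gamma_i\uvec$, we get
\[
\sum_iL_i\omega_i=-\frac{2\,\ga\cdot\uvec}{\rho}+\sum_i\gamma_iL_i\nu,
\qquad
\rho^{-2}\partial_\rho(\rho^2\dot\rho)=\frac{2\,\ga\cdot\uvec}{\rho}-3\kappa\eta\gamma_3 .
\]
The singular terms cancel. As $\|\ga\|=1$, we have $|\sum_i\gamma_iL_iq_4|\leq\frac12$, so the divergence is at most $d_0$ in absolute value. Liouville's formula gives~\eqref{eq:liouville}.
\end{proof}

\subsection{Almost Global Feedback on $\SUT\times\Real^3$}\label{sec:main}
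Let $-\lambda_p$ be the largest real part of a root of $ms^2+k_vs+k_p$, and put $\lambda_*=\min\{\lambda_p,\lambda_a\}>0$. For (T), $\lambda_a$ is found in the same way from the polynomials $J_is^2+k_\omega s+k_X/4$, where $J_i$ are the eigenvalues of $\J$.

\begin{proposition}[Almost global exponential tracking]\label{prop:main}
Consider~\eqref{eq:plant} with the feedback (T) or (S), any gains $k_p,k_v,k_X,k_\omega,k_\psi>0$, and any smooth $\eta$ with $\eta(1)=1$. Let the reference satisfy (A2), and let $t_0\geq0$.
\begin{itemize}
\item[(a)] The solution from almost every initial state in $\mathcal M_{t_0}$ is complete and has $\y(t_0)\in\Acal$.
\item[(b)] For each compact $K\subset\Acal$ and $0<\lambda<\lambda_*$, there is $C$ such that every solution with $\y(t_0)\in K$ satisfies
\begin{equation}\label{eq:main}
\|\z(t)\|\leq Ce^{-\lambda(t-t_0)}\|\z(t_0)\|
\end{equation}
on its interval of existence. The constant does not depend on $t_0$, $\e_p(t_0)$ or $\e_v(t_0)$. If $K$ is a neighborhood of $\y^+$, no such constant exists for $\lambda>\lambda_*$.
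\end{itemize}
Suppose in addition that
\begin{itemize}
\item[(R)] $f_r(t)\geq f_0>0$ for all $t$, and $\dot f_r,\ddot f_r,\om_r,\dot\om_r$ are bounded.
\end{itemize}
Then the following also hold.
\begin{itemize}
\item[(c)] The equilibrium $(\xib,\y,\Q)=(\Z,\y^+,\I)$ is locally UES, and its region of attraction in $\mathcal M_{t_0}$ is open with null complement. Along each solution from this region the inputs are bounded, and for every $\lambda<\min\{\lambda_*,k_\psi\}$,
\[
\|\p-\p_r\|+\|\vvec-\vvec_r\|+\|\X-\X_r\|+\|\om-\om_r\|=O(e^{-\lambda t}).
\]
\item[(d)] For compact $K\subset\Acal$ and $B>0$, let $D_{K,B}\subset\mathcal M_{t_0}$ be the set where $\y\in K$ and $\|\xib\|\leq B$. There is $C$ such that, for all $\varepsilon,\Lambda>0$,
\begin{equation}\label{eq:tails}
\vol\big(D_{K,B}\cap\{\textstyle\inf_t\|\f_d(t)\|<\varepsilon\}\big)\leq C\varepsilon^2,
\qquad
\vol\big(D_{K,B}\cap\{\textstyle\sup_t\|\ta(t)\|>\Lambda\}\big)\leq C/\Lambda,
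\end{equation}
where $t$ ranges over the whole interval of existence. If $K$ has positive measure and $B$ is large enough, the first volume is at least $c\varepsilon^2$ for all small $\varepsilon$.
\end{itemize}
\end{proposition}
\begin{proof}
We outline the argument, and give it in full in the Appendix. The set $\{\rho\leq2\varepsilon\}$ has volume of order $\varepsilon^3$, and a solution that comes from outside it and reaches $\rho<\varepsilon$ spends a time at least of order $\varepsilon$ there. By Lemma~\ref{lem:volume}, such solutions occupy a volume $O(\varepsilon^2)$, which leads to (a) and (d). Part (b) follows from Lemma~\ref{lem:att} and Gr\"onwall's inequality. For (c), the yaw correction gives $\Q\to\pm\I$, and a cone estimate shows that the limit $-\I$ occurs only on a null set.
\end{proof}

\begin{remark}
One can take $\eta>0$ with $\eta(s)=s$ for $s\geq1/2$. The thrust is then positive along every solution. It agrees with the thrust law of~\cite{greiff} whenever $\Gamma(\X_d,\X)<1/8$, since $\gamma_3>2(7/8)^2-1>1/2$ there.
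\end{remark}

\subsection{Comments on the Assumptions}\label{sec:comments}
\subsubsection{Assumption (A1)}
By Proposition~\ref{prop:main}(a), the transported heading satisfies (A1) almost everywhere. No tame heading rule does.

\begin{proposition}[Finite escape time]\label{prop:escape}
Consider~\eqref{eq:plant}--\eqref{eq:inputs} with $\R_d=\sig(t,\n)$ for a tame heading rule, and let $\X_d$ be the continuous lift with $\Gamma(\X_d(t_0),\X(t_0))\leq1$. Take any reference, any positive gains, and any $t_0\geq0$ and $\delta>0$. There is a nonempty open set of initial states $\x(t_0)$, on which $\Gamma(\X_d,\X)+\|\e_\omega\|<\delta$, such that each solution from this set exists only on a bounded interval $[t_0,T)$ and satisfies
\[
\inf_{t_0\leq t<T}f(t)>0,\qquad \liminf_{t\uparrow T}\sqrt{T-t}\;\|\om(t)\|>0,\qquad \int_{t_0}^T\|\ta(t)\|\,\der t=\infty .
\]
On this set, $\|\xib(t_0)\|$ is bounded independently of $\delta$, $k_X$ and $k_\omega$.
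\end{proposition}
The proof is in the Appendix. As the state itself diverges, the failure cannot be repaired by redefining the feedback on the singular set. The proof uses~\eqref{eq:att} only through its smoothness, so it applies equally to the controller on $\SOT$ in~\cite{lee}.

This does not contradict the theorems in~\cite{lee,greiff}, which assume that the singularity is not met. It shows that they do not extend to almost all initial states without that assumption. The states we construct have $\n$ close to a singular direction, and we make no claim about the size of the open set. Rules that are not tame, and logic that switches rules near a singular direction, are not covered.

\subsubsection{Assumptions (A3)--(A5)}
The proof of~\eqref{eq:main} does not depend on how the desired attitude is chosen. By Lemma~\ref{lem:att}, we may take $K=\{k_X\Gamma(\I,\X_e)+\frac12\e_\omega\cdot\J\e_\omega\leq k_X\phi\}$ for any $\phi<2$. Hence, also for the original controller under (A1) and (A2), Assumptions (A3) and (A5) can be deleted from Proposition~\ref{prop:old}, the bound $1/8$ can be replaced by $2$, and $D$ can be replaced by $\Real^6\times K$.

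\subsubsection{The remaining restrictions}
The exceptional set in Proposition~\ref{prop:main}(a) need not be empty. Take a hovering reference with $\X_r=\I$, let $k_p=m$ and $k_v=2m$, and start at rest at $t_0=0$ with $\X=\X_d=\I$ and $\e_p=-H\e_3$. Then $\f_d=m(g+H(1-t)e^{-t})\e_3$, which reaches zero if $H\geq e^2g$. Also, the inputs are bounded along almost every solution under (R), but not uniformly in the initial state.

In these two respects, the saturated hybrid designs in~\cite{naldi,casau} offer what ours does not: convergence with no exceptional null set, and a prescribed bound on the thrust. Conversely, no controller with $|f|\leq f_{\max}$ can satisfy~\eqref{eq:main} uniformly in $\e_v(t_0)$, because then $\|\e_v(t)\|\geq\|\e_v(t_0)\|-(f_{\max}+B_f)(t-t_0)/m$.

\section{CONCLUSIONS}\label{sec:conclusion}
The two singularities of the geometric tracking controller behave differently. The singularity of a tame heading rule captures an open set of solutions in finite time. Once the heading is transported, only the zero of the desired force remains, and it is reached from a null set. This solves Problem~\ref{problem} for all positive gains and all references satisfying (A2) and (R), with an exponential estimate of the control errors that is uniform in the position and velocity errors. Model errors, estimation errors and input saturation are not treated here, and would break the autonomy of~\eqref{eq:att} on which the analysis relies.

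\appendix
\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:main}}

\subsubsection*{Completeness of solutions, part (a)}
Fix any $\y(t_0)\in\mathcal Y$, a time $T>t_0$, and $B_0>0$. Consider the solutions of~\eqref{eq:fiber} with $\rho(t_0)+\|\w(t_0)\|\leq B_0$. The right-hand sides in~\eqref{eq:fiberrho} grow at most linearly in $(\rho,\w)$. By Gr\"onwall's inequality, there is $B_1$, independent of $\y(t_0)$, such that
\[
\rho+\|\w\|+|\dot\rho|\leq B_1
\]
as long as the solution exists and $t\leq T$. As $\SUT$ is compact, a maximal solution can end by time $T$ only if $\inf\rho=0$.

Let $E_\varepsilon$ be the set of these initial values for which $\rho(t)<\varepsilon$ at some $t\leq T$. Let $S=\{\rho\leq2\varepsilon,\ \|\w\|\leq B_1\}\subset\mathcal N$, so that $\mu(S)=C\varepsilon^3$. A solution from $E_\varepsilon\setminus S$ must pass from $\rho=2\varepsilon$ to $\rho=\varepsilon$, and so spends a time of at least $\varepsilon/B_1$ in $S$ before $T$. By Tonelli's theorem and~\eqref{eq:liouville},
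\[
\frac{\varepsilon}{B_1}\,\mu(E_\varepsilon\setminus S)\leq\int_{t_0}^T\mu\big(\Phi_t^{-1}(S)\big)\,\der t\leq(T-t_0)e^{d_0(T-t_0)}\mu(S).
\]
Here $\Phi_t^{-1}(S)$ contains only initial values whose solutions exist up to time $t$, so completeness has not been presupposed. It follows that
\begin{equation}\label{eq:eps2}
\mu(E_\varepsilon)\leq C\varepsilon^2,\qquad 0<\varepsilon\leq1,
\end{equation}
with $C$ independent of $\y(t_0)$. Let $\varepsilon\to0$, and take the union over integers $T$ and $B_0$. We conclude that, \emph{for every} $\y(t_0)$, the solution is complete for $\mu$-almost every $\ze(t_0)$. The initial states of complete solutions form a countable intersection of open sets. Hence Fubini's theorem, with Lemmas~\ref{lem:att} and~\ref{lem:volume}, proves (a).

\subsubsection*{Translation error dynamics, part (b)}
Let $\bar\f=f\R\e_3-\f_d=\rho\R(\eta(\gamma_3)\e_3-\ga)$. Then
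\begin{equation}\label{eq:xi}
\dot\xib=\A\xib+\frac1m\begin{bmatrix}\Z\\ \bar\f\end{bmatrix},\qquad
\A=\begin{bmatrix}\Z&\I\\-\frac{k_p}{m}\I&-\frac{k_v}{m}\I\end{bmatrix},\qquad
\|\bar\f\|\leq C(B_f+\|\xib\|)\|\ga-\e_3\|,
\end{equation}
where the bound uses (A2) and the fact that $\eta$ is Lipschitz with $\eta(1)=1$. Choose $\lambda'\in(\lambda,\lambda_*)$, and put $\varphi(s)=e^{\lambda s}\|\xib(t_0+s)\|$ and $a_0=\|\z_a(t_0)\|$. We have $\|e^{\A s}\|\leq Ce^{-\lambda s}$. Variation of constants, with~\eqref{eq:attbound} at the rate $\lambda'$, gives
\[
\varphi(s)\leq C\|\xib(t_0)\|+Ca_0\int_0^s\big(B_fe^{-(\lambda'-\lambda)s'}+e^{-\lambda's'}\varphi(s')\big)\,\der s' .
\]
By Gr\"onwall's inequality, $\varphi(s)\leq C(\|\xib(t_0)\|+a_0)\exp(Ca_0/\lambda')$. Since $a_0$ is bounded on $K$, this and~\eqref{eq:attbound} prove~\eqref{eq:main}.

Conversely, suppose that~\eqref{eq:main} holds for some $\lambda$, with $K$ a neighborhood of $\y^+$. For each fixed $\y(t_0)$, the proof of (a) shows that the values $\xib(t_0)$ of complete solutions are dense in $\Real^6$. If $\y(t_0)=\y^+$, then $\bar\f=\Z$, so $\|e^{\A s}\|\leq Ce^{-\lambda s}$ and $\lambda\leq\lambda_p$. For general $\y(t_0)\in K$, letting $\xib(t_0)\to\Z$ gives $\|\z_a(t)\|\leq Ce^{-\lambda(t-t_0)}\|\z_a(t_0)\|$. The derivative of the flow at $\y^+$ inherits this bound, so $\lambda\leq\lambda_a$.

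\subsubsection*{Heading error dynamics, part (c)}
Let $\epsilon(t)=\|\xib\|+\|\ga-\e_3\|+\|\e_\omega\|$. Under (A2) and (R), the functions $\F_r,\dot\F_r,\ddot\F_r$ are bounded. Fix $\epsilon_0>0$ such that $\|\xib\|\leq\epsilon_0$ implies $\rho\geq f_0/2$. The following estimates hold in that region, uniformly in time.

By~\eqref{eq:force} and~\eqref{eq:xi}, both $\f_d-\F_r$ and $\dot\f_d-\dot\F_r$ are $O(\epsilon)$. Therefore $\n=\R_r\e_3+O(\epsilon)$, and
\[
\n\times\dot\n=\F_r\times\dot\F_r/f_r^2+O(\epsilon)=\R_r(\om_r-\omega_{r3}\e_3)+O(\epsilon).
\]
Since $\R\om=\Om+\R\e_\omega$, the definition~\eqref{eq:Omega} yields
\begin{equation}\label{eq:Q}
\dot\Q=[\avec/2]^\land\Q,\qquad \avec=\R_r\Tr\R\om-\om_r=-2k_\psi q_4\e_3+O(\epsilon).
\end{equation}
Also $\|\R\e_3-\R_r\e_3\|=O(\epsilon)$, because $\|\R\e_3-\n\|=\|\e_3-\ga\|$. In coordinates, using~\eqref{eq:tilt},
\begin{equation}\label{eq:q}
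\dot q_1=k_\psi q_4^2+O(\epsilon),\qquad \dot q_4=-k_\psi q_1q_4+O(\epsilon),\qquad q_2^2+q_3^2=O(\epsilon^2).
\end{equation}

First let the initial state be close to $(\Z,\y^+,\I)$. By~\eqref{eq:attbound} and~\eqref{eq:main}, $\epsilon(t)\leq Ce^{-\lambda(t-t_0)}\|\z(t_0)\|\leq\epsilon_0$, so the solution is complete. The first relation in~\eqref{eq:q} gives $q_1(t)\geq q_1(t_0)-C\|\z(t_0)\|\geq1/2$. The other two then give $\|\q(t)\|\leq Ce^{-c(t-t_0)}(\|\z(t_0)\|+|q_4(t_0)|)$. Thus the equilibrium is locally UES, and its region of attraction is open by continuous dependence on the initial state.

Next take any complete solution with $\y(t_0)\in\Acal$. Then $\epsilon(t)=O(e^{-\lambda t})$ for all $\lambda<\lambda_*$. By the first relation in~\eqref{eq:q}, $q_1$ converges and $q_4^2$ is integrable. As $q_4^2=1-q_1^2+O(\epsilon^2)$ also converges, its limit is zero. Hence $\Q\to\I$ or $\Q\to-\I$. In the first case, \eqref{eq:q} gives $\|\Q-\I\|=O(e^{-\lambda t})$ for all $\lambda<\min\{\lambda_*,k_\psi\}$, and~\eqref{eq:Q} gives the same rate for $\om-\om_r$. Moreover $\inf_t\rho>0$, so the inputs are bounded by~\eqref{eq:inputs} and by~\eqref{eq:torque} below.

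It remains to show that $\Q\to-\I$ only on a null set. Fix $\y(t_0)\in\Acal$. At time $t$, a point of $\mathcal N$ is a pair $(\xib,\Q)$ with $\f_d\neq\Z$, subject to $(\R_r\Tr\R)\ga=\R_r\Tr\n$, where $\R_r\Tr\R$ is the rotation of $\Q$. By~\eqref{eq:tilt}, at $\Q=-\I$ and $\ga=\e_3$, the first two components of the left side have the differential $(-2\,\der q_3,\,2\,\der q_2)$. The implicit function theorem thus expresses $(q_2,q_3)$ smoothly in $(q_4,\ga,\R_r\Tr\n)$. Consequently, there are a time $T_0$ and a closed ball $\mathcal B\subset\Real^7$ about the origin such that, for all $t\geq T_0$, the variables $(\xib,q_4)\in\mathcal B$ are coordinates on $\mathcal N$ near $(\xib,\Q)=(\Z,-\I)$.

In these coordinates, the vector field is a smooth function of $(\xib,q_4)$, of $\y(t)$, and of $(\R_r,f_r,\dot f_r,\om_r)$. The last group stays in a compact set on which $f_r\geq f_0$. At $\y=\y^+$ we have $\dot\xib=\A\xib$. If also $\xib=\Z$, then~\eqref{eq:q} gives $\dot q_4=k_\psi q_4(1-q_4^2)^{1/2}$. The Jacobian at $(\xib,q_4,\y)=(\Z,0,\y^+)$ is therefore
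\[
\begin{bmatrix}\A&\Z\\ \mathbf c(t)\Tr&k_\psi\end{bmatrix},\qquad \sup_t\|\mathbf c(t)\|<\infty .
\]
Let $\mathbf M\succ\Z$ solve $\A\Tr\mathbf M+\mathbf M\A=-N\I$, where $N=1+\sup_t\|\mathbf c\|^2/k_\psi$, and set $W=\tilde q^{\,2}-\tilde\xib\Tr\mathbf M\tilde\xib$. Along the linear system with this Jacobian,
\[
\dot W=2k_\psi\tilde q^{\,2}+2\tilde q\,\mathbf c\Tr\tilde\xib+N\|\tilde\xib\|^2\geq k_\psi\tilde q^{\,2}+\|\tilde\xib\|^2 .
\]
Now shrink $\mathcal B$ and increase $T_0$, so that the actual Jacobian on $\mathcal B$ is uniformly close to the one above. By the mean value theorem, the difference $(\tilde\xib,\tilde q)$ of two solutions in $\mathcal B$ then satisfies $\dot W\geq c(\tilde q^{\,2}+\|\tilde\xib\|^2)\geq cW$ for $t\geq T_0$.

If two solutions stay in $\mathcal B$ from a time $T\geq T_0$ onward, then $W$ is bounded, which forces $W(T)\leq0$. In particular, $\tilde\xib(T)=\Z$ implies $\tilde q(T)=0$. The closed set of points at time $T$ whose solutions stay in $\mathcal B$ thus meets each line $\xib=\mathrm{const}$ at most once, and is null. So is its preimage under $\Phi_T$. Every solution with $\Q\to-\I$ starts in one of these preimages for an integer $T$. Since the set of all such initial states is Borel, Fubini's theorem in $\y(t_0)$ and part (a) complete the proof of (c).

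\subsubsection*{Volume estimates, part (d)}
By (b) and Lemma~\ref{lem:att}, the variables $\y$, $\rho$ and $\w$ are bounded uniformly over the solutions from $D_{K,B}$. There is also a common time $T$ after which $\rho\geq f_0/2$ on each of them that still exists. For small $\varepsilon$, the event $\rho<\varepsilon$ can therefore only occur before $T$. Integrating~\eqref{eq:eps2} over $K$ gives the first bound in~\eqref{eq:tails}. For the other values of $\varepsilon$, it holds because $\vol(D_{K,B})<\infty$.

On the same solutions, $\dot\ga$, $\dot\rho$ and $\dot\w$ are uniformly bounded, while $\om$ and $\dot\nu$ are $O(1+\rho^{-1})$. Differentiating $\R\Tr\Om=\ga\times(\R\Tr\w/\rho-\kappa\eta\e_3)+\nu\ga$ and inserting the result in~\eqref{eq:inputs} gives
\begin{equation}\label{eq:torque}
\|\ta\|\leq C(1+\rho^{-2}).
\end{equation}
For large $\Lambda$, the second bound in~\eqref{eq:tails} follows from the first with $\varepsilon=(2C/\Lambda)^{1/2}$. For the other values, it again follows from $\vol(D_{K,B})<\infty$.

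For the lower bound, fix $\y(t_0)$. By~\eqref{eq:fd} and Gr\"onwall's inequality, there is $b\in(0,1)$, independent of $\y(t_0)$, with the following property. If a solution has $\rho\leq b$ and $\|\w-\e_3\|\leq1/4$ at some time in $[t_0,t_0+b]$, then $\|\dot\f_d-\e_3\|\leq1/2$ wherever it exists in that interval. For $\varepsilon<b/4$ and $t_k=t_0+2k\varepsilon\leq t_0+b$, $k\geq1$, define
\[
S_k=\{\ze\in\mathcal N:\ \rho<\varepsilon,\ \ \|\w-\e_3\|<1/4,\ \ \e_3\cdot\R\ga(t_k)<0\},\qquad \mu(S_k)=c\varepsilon^3 .
\]
Along a solution that lies in $S_k$ at time $t_k$, the quantity $\e_3\cdot\f_d$ belongs to $(-\varepsilon,0)$ at that time and increases at a rate of at least $1/2$. In backward time it stays away from zero, so the solution extends back to $t_0$. For the same reason, it cannot lie in $S_j$ at time $t_j$ for any $j\neq k$. The sets $\Phi_{t_k}^{-1}(S_k)$ are therefore disjoint. There are at least $b/(4\varepsilon)$ of them, and each has measure at least $e^{-d_0b}c\varepsilon^3$ by~\eqref{eq:liouville}. On all of them, $(\rho,\w)$ is bounded independently of $\varepsilon$ and $\y(t_0)$, so $\|\xib\|\leq B$ if $B$ is large enough. Integration over $K$ finishes the proof.\hfill$\square$

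\subsection*{Proof of Proposition~\ref{prop:escape}}

\subsubsection*{Choice of a singular direction}
At $r=0$ in~\eqref{eq:polar}, the matrix $\Pbf\Tr\sig$ fixes $\e_3$, and so is a rotation about $\e_3$ by an angle $\Theta(t,\theta)$. If $\partial_\theta\Theta(t_0,\cdot)$ vanished identically at every singular direction, then $\sig(t_0,\cdot)\e_1$ would extend to a continuous unit tangent field on $\Sph$. This contradicts the hairy ball theorem. We can thus fix a singular direction and an angle $\theta_*$ with $\partial_\theta\Theta(t_0,\theta_*)\neq0$.

\subsubsection*{Dynamics in polar coordinates}
Write $\Pbf\Tr\f_d=\ell\,(r\cos\theta,r\sin\theta,1)\Tr$ with $\ell>0$, and let $\chib=(t,\ell,\w,\X_e,\e_\omega)$. For small $r>0$ and $\X_e$ near $\I$, the variables $(r,\theta,\chib)$ are local coordinates for $(t,\x)$. Indeed, they determine $(\p,\vvec)$ through $(\f_d,\w)$, then $\X=\X_d\X_e$ through a local lift of $\sig$, and then $\om=\e_\omega+\R\Tr\Om$.

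For $\avec\in\Real^3$, put $\langle\avec\rangle=a_1+ia_2$. By~\eqref{eq:fd}, the derivative of $\Pbf\Tr\f_d$ is
\[
\mathbf g=\dot\Pbf\Tr\f_d+\Pbf\Tr\w-\kappa\rho\,\eta(\gamma_3)\Pbf\Tr\sig\R_e\e_3 .
\]
Hence $\dot\ell=g_3$, and
\[
\dot r+ir\dot\theta=Z(r,\theta,\chib),\qquad Z=\big(e^{-i\theta}\langle\mathbf g\rangle-rg_3\big)/\ell .
\]
By tameness, \eqref{eq:fd} and~\eqref{eq:att}, both $Z$ and $\dot\chib$ are smooth functions of $(r,\theta,\chib)$ up to $r=0$. At $r=0$, we have $\rho=\ell$ and
\[
Z=e^{-i\theta}\big(Z_0+Z_1e^{i\Theta}\big),\qquad
Z_0=\langle\dot\Pbf\Tr\Pbf\e_3+\Pbf\Tr\w/\ell\rangle,\qquad
Z_1=-\kappa\eta(\gamma_3)\langle\R_e\e_3\rangle .
\]
As $Z_0$ and $Z_1$ depend only on $\chib$, it follows that, at $r=0$,
\begin{equation}\label{eq:dZ}
\partial_\theta Z=-iZ+i(\partial_\theta\Theta)Z_1e^{i(\Theta-\theta)} .
\end{equation}

We now select a point $\chib_*$ with $t=t_0$, $\ell=1$ and $\e_\omega=\Z$. By~\eqref{eq:tilt}, the map $\X_e\mapsto Z_1\in\mathbb C$ vanishes at $\I$ and is a submersion there. For a sufficiently small $a>0$, we can therefore choose $\X_e$ as close to $\I$ as we like, with
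\[
(\partial_\theta\Theta)Z_1e^{i(\Theta-\theta)}=-4a\quad\text{at }(t_0,\theta_*),\qquad \Gamma(\I,\X_e)<\min\{\delta,1\},\qquad \eta(\gamma_3)>0 .
\]
Then choose $\w$, with $\e_3\cdot\Pbf\Tr\w=0$, such that $Z(0,\theta_*,\chib_*)=-3a$. With $a\leq1$, this $\w$ is bounded independently of $\delta$, $k_X$ and $k_\omega$. Write $Z=-U+iG$. By~\eqref{eq:dZ},
\begin{equation}\label{eq:center}
U=3a,\qquad G=0,\qquad \partial_\theta G=-a\qquad\text{at }(0,\theta_*,\chib_*).
\end{equation}
Along solutions, $\dot r=-U$ and $r\dot\theta=G$. Differentiating the latter identity gives
\begin{equation}\label{eq:thetadd}
r\ddot\theta=(U+\partial_\theta G)\dot\theta+E,\qquad E=-U\partial_rG+\partial_{\chib}G\cdot\dot\chib .
\end{equation}

\subsubsection*{An open set of escaping solutions}
By~\eqref{eq:center} and continuity, there is $d\in(0,1)$ such that, on the compact set $\mathcal K$ where $0\leq r\leq d$, $|\theta-\theta_*|\leq d$, $\operatorname{dist}(\chib,\chib_*)\leq d$ and $t\geq t_0$,
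\[
2a\leq U\leq4a,\qquad \tfrac{6}{10}U\leq U+\partial_\theta G\leq\tfrac{7}{10}U,\qquad \|\partial_\theta\sig\|\geq c,\qquad f\geq c,
\]
and $\Gamma(\I,\X_e)+\|\e_\omega\|<\min\{\delta,1\}$. Let $B_2>0$ bound $|E|$ and $\|\dot\chib\|$ on $\mathcal K$, and set $s_*=5B_2/a$. If $\dot\theta\geq s_*$, then $|E|\leq U\dot\theta/10$, and~\eqref{eq:thetadd} gives
\[
\frac12\,\frac Ur\leq\frac{\ddot\theta}{\dot\theta}\leq\frac45\,\frac Ur,\qquad\text{where}\quad\frac Ur=-\frac{\der}{\der t}\ln r .
\]
In particular, $\dot\theta$ increases. A solution with initial values $r_0>0$ and $\dot\theta(t_0)=s_0>s_*$ therefore satisfies, as long as it remains in $\mathcal K$ with $r>0$,
\begin{equation}\label{eq:growth}
s_0(r_0/r)^{1/2}\leq\dot\theta\leq s_0(r_0/r)^{4/5}.
\end{equation}

Choose $\bar r\in(0,d)$ such that $B_2\bar r/(2a)<d/2$ and $5s_*\bar r/a<d/2$. Consider the open set of initial states at $t_0$ with
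\[
0<r_0<\bar r,\qquad |\theta-\theta_*|<d/2,\qquad \operatorname{dist}(\chib,\chib_*)<d/2,\qquad s_*<G/r_0<2s_* .
\]
It is nonempty. Indeed, by~\eqref{eq:center} and the implicit function theorem, the equation $G(r,\theta,\chib_*)=\frac32s_*r$ has a solution $\theta(r)\to\theta_*$ as $r\to0$. On this set, $(\f_d,\w)$, and hence $\xib$, is bounded independently of $\delta$, $k_X$ and $k_\omega$.

Take a solution from this set. While it stays in $\mathcal K$, we have $\dot r\leq-2a$, so the elapsed time is at most $r_0/(2a)$ and $\chib$ moves by less than $d/2$. By~\eqref{eq:growth}, $\theta$ moves by at most
\[
\frac{1}{2a}\int_0^{r_0}2s_*(r_0/r)^{4/5}\,\der r=\frac{5s_*r_0}{a}<\frac d2 .
\]
The solution thus remains in $\mathcal K$ until $r\to0$ at a finite time $T$, and $f\geq c$ throughout. Since $r\leq4a(T-t)$, the lower bound in~\eqref{eq:growth} gives $\dot\theta\geq c(T-t)^{-1/2}$. In $\dot\R_d=\partial_t\sig+\dot r\,\partial_r\sig+\dot\theta\,\partial_\theta\sig$, the first two terms are bounded, and $\|\Om\|=\|\dot\R_d\|$. Therefore
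\[
\|\om\|\geq\|\Om\|-\|\e_\omega\|\geq c(T-t)^{-1/2}-C .
\]
Finally, \eqref{eq:plant} implies $\frac{\der}{\der t}\|\J\om\|\leq\|\ta\|$, so the integral of $\|\ta\|$ over $[t_0,T)$ diverges.\hfill$\square$

\end{document}
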